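\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cP}{\mathbf{P}}
\newcommand{\cBPP}{\mathbf{BPP}}
\newcommand{\ANN}{\mathbf{ANN}}
\newcommand{\ENN}{\mathbf{ENN}}
\newcommand{\SNN}{\mathbf{SNN}}
\newcommand{\cX}{\mathbf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Poly}{\mathrm{poly}}
\newcommand{\Log}{\mathrm{log}}
\newcommand{\pre}{{\upharpoonright}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Kolmogorov Hierarchies of Analog, Evolving and Stochastic Recurrent Neural Networks}
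\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cabessa and Strozecki classified analog, evolving and stochastic neural networks by the Kolmogorov complexity of their weights and probabilities. They identified the resulting classes with prefix advice classes, and deduced strict hierarchies between $\cP$ and $\mathbf{P/poly}$ and between $\cBPP$ and $\mathbf{BPP/log^*}$. We give a short, self-contained proof that handles the three models together. First, one construction lets a network of any of the three kinds run a Turing machine on the bits it receives. Next, one padding lemma turns short advice into compressible weights and probabilities. Finally, a random advice sequence separates the classes, so that no diagonal language has to be built. The separation only needs the difference of the complexity bounds, rather than their ratio, to tend to infinity.
\end{abstract}

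\end{frontmatter}

\section{Introduction}

What a recurrent neural network can compute depends on the numbers it is allowed to contain. With Boolean cells, it is a finite automaton~\cite{Kleene}. With saturated linear cells and rational weights, it is as powerful as a Turing machine~\cite{SS95}. Real weights, or weights that change over time, raise its polynomial-time power to $\mathbf{P/poly}$~\cite{SS94,CS14}, and a coin of real bias raises it to $\mathbf{BPP/log^*}$~\cite{Sieg99}.

In the last three cases, the extra power comes from an infinite binary word built into the network. Cabessa and Strozecki~\cite{CS}, extending work of Balc\'azar, Gavald\`a and Siegelmann~\cite{BGS}, determined how it depends on the compressibility of that word. Let $K^\cF$ be the set of words whose first $n$ bits can be recovered in polynomial time from the first $f(n)$ bits of another word, for some $f\in\cF$. Their main result~\cite[Theorems~14 and~15, Corollary~18]{CS} states that, for reasonable classes $\cF$,
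\[
\ANN[K^\cF]=\ENN[K^\cF]=\cP/\cF^*,\qquad \SNN[K^\cF]=\cBPP/(\cF\circ\Log)^*,
\]
and that all three classes grow strictly when $\cF$ is replaced by a class of asymptotically larger bounds.

In this paper, we prove this result by a single argument for the three models. The largest saving is in the separation. In~\cite{CS}, it takes two diagonalization theorems, involving repeated halving of families of languages, an inductively chosen sequence of input lengths, and an encoding of advice with separators. We replace all of this by one estimate: $h$ bits of advice reproduce $g$ random bits with probability at most $2^{h-g}$. The three simulations of machines by networks are also merged into one, as are the two characterization proofs. No theorem about neural networks, advice classes or Kolmogorov complexity is assumed.

After a review of earlier work in Section~\ref{sec:related}, we fix the notation in Section~\ref{sec:prelim}. Sections~\ref{sec:rnn} and~\ref{sec:models} translate between networks and machines. The main result is proved in Section~\ref{sec:hier}, and Section~\ref{sec:concl} compares the proofs. The appendix, on which the proof does not depend, settles a point in the definition of prefix advice.

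\section{Related Works}
\label{sec:related}

Siegelmann and Sontag introduced the base-4 simulation of stacks~\cite{SS95} and showed that linear precision suffices for analog networks~\cite{SS94}. Lemma~\ref{lem:stack} and the error estimate in Proposition~\ref{prop:det} are versions of their arguments. Cabessa and Siegelmann~\cite{CS14} treated evolving weights. Siegelmann~\cite{Sieg99} related real probabilities to logarithmic advice by truncation and sampling, and Proposition~\ref{prop:stoch} follows the same plan. Cantor-set codes that make advice readable from an approximate measurement are also used by Beggs, Costa and Tucker~\cite{BCT}. Reducing the bias of a coin by taking parities is folklore.

The closest works are~\cite{BGS}, which covers analog networks, and~\cite{CS}. The idea of padding advice into a compressible word comes from these papers; Lemma~\ref{lem:pad} uses a different layout. Advice classes have been separated by incompressibility in~\cite{HM,BGS,Hugel}, and Lemma~\ref{lem:sep} is a direct probabilistic form of that idea.

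\section{Preliminaries}
\label{sec:prelim}

Let $\Sigma=\{0,1\}$. For a finite or infinite word $s$, write $s\pre m=s_0\cdots s_{m-1}$ and
\[
\delta(s)=\sum_{i<|s|}\frac{2s_i+1}{4^{i+1}} .
\]
Thus $4^m\delta(s\pre m)$ is the integer with base-4 digits $2s_0+1,\dots,2s_{m-1}+1$. For $s\in\Sigma^\omega$, summing the remaining terms gives
\begin{equation}\label{eq:gap}
\tfrac13\le 4^m\delta(s)-4^m\delta(s\pre m)\le 1 .
\end{equation}

A \emph{bound} is a non-decreasing function $f:\mathbb N\to\mathbb N$. It is \emph{efficient} if $1^n\mapsto 1^{f(n)}$ is computable in polynomial time. Inequalities between bounds are only required for large $n$. We write $\Poly$ for the non-constant polynomials with coefficients in $\mathbb N$, and $\Log$ for the positive integer multiples of $\lceil\log_2(n+2)\rceil$. For sets of bounds, $\cF\circ\cB=\{f\circ b: f\in\cF,\ b\in\cB\}$.

\begin{definition}\label{def:advice}
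Let $s\in\Sigma^\omega$ and let $f$ be a bound. A language $L$ is in $\cP[s,f]$ if some polynomial-time machine, given $w$ and $s\pre m$ for any $m\ge f(|w|)$, decides whether $w\in L$. The class $\cBPP[s,f]$ is defined likewise, with a probabilistic machine whose error on these inputs is at most $1/3$. For $\cC\in\{\cP,\cBPP\}$ and a set of bounds $\cH$, put
\[
\cC[s,\cH]=\bigcup_{f\in\cH}\cC[s,f],\qquad \cC/\cH^*=\bigcup_{s\in\Sigma^\omega}\cC[s,\cH].
\]
\end{definition}

Correctness on every longer prefix is the consistency property as it is used in the proofs of~\cite{CS}. The definition printed there only mentions the lengths $m=f(k)$ with $k\ge|w|$. The appendix shows that the two readings agree on all the examples of~\cite{CS}, and that the characterization is false in general under the second one.

Finitely many inputs can be handled by a table, so $f\le g$ implies $\cC[s,f]\subseteq\cC[s,g]$. We shall also use the following \emph{transfer rule}: if $g$ is efficient and, for large $n$, the word $s\pre f(n)$ is computable in polynomial time from $1^n$ and $s'\pre g(n)$, then
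\begin{equation}\label{eq:transfer}
\cC[s,f]\subseteq\cC[s',g].
\end{equation}
Indeed, the new machine cuts its advice to length $g(n)$, converts it, and runs the old machine.

\section{Recurrent Neural Networks}
\label{sec:rnn}

We use the model of~\cite{CS}. A network has Boolean inputs $\mathbf x=(x_0,x_1)$, a finite vector $\mathbf h$ of hidden cells with rational initial values in $[0,1]$, and Boolean outputs $\mathbf y=(y_0,y_1)$. It evolves by
\[
\mathbf h^{t+1}=\sigma\big(\mathbf W_{\rm in}(\mathbf x^t,1)+\mathbf W_{\rm res}\mathbf h^t\big),\qquad
\mathbf y^{t+1}=\theta\big(\mathbf W_{\rm out}\mathbf h^{t+1}\big).
\]
Here $\sigma(x)=\min(1,\max(0,x))$. The function $\theta$ is $0$ for $x<0$ and $1$ for $x\ge1$; as in~\cite{CS}, it has no other arguments. Weights are rational unless stated otherwise. A word $w$ is presented as $\mathbf x^t=(w_t,1)$ for $t<|w|$, followed by $(0,0)$ forever. The output is $(0,0)$ except at one time, when it is $(1,1)$ to accept or $(0,1)$ to reject.

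A \emph{stack machine} has a finite control and finitely many binary stacks, initially empty. Two stacks simulate a Turing tape. Suppose that some cells $z_i$ of a network always hold values $\delta(u)$, with $u$ finite or infinite. We then give the machine one more instruction, \emph{load $z_i$}, which overwrites a stack with the word currently encoded by $z_i$, first letter on top.

\begin{lemma}\label{lem:stack}
A stack machine with loads can be simulated, and its answer reported, by adding finitely many cells with rational weights. Each machine step takes four time steps.
\end{lemma}

\begin{proof}
Store a stack $u$ as $q=\delta(u)$. The bit $\sigma(4q)$ tests whether $u$ is nonempty, and the bit $\sigma(4q-2)$ tests whether it begins with $1$. Pushing $a$ gives $(q+2a+1)/4$, and popping $a$ gives $4q-2a-1$. A \emph{situation} $\tau$ consists of a control state and values for all the tests. Arrange the new cells in a cycle of four layers, each computed from the previous one.
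\begin{itemize}[itemsep=0pt]
\item Layer 0 holds the stack values and an indicator bit for each control state.
\item Layer 1 copies layer 0 and computes the tests.
\item Layer 2 copies the stack values and computes the indicator $b_\tau$ of each situation. This is a conjunction of literals $l_1,\dots,l_k$, so it equals $\sigma(\sum_i l_i-k+1)$.
\item Layer 3 computes $\sigma(A_{\tau,j}+3b_\tau-3)$ for each $\tau$ and each cell $j$ of layer 0. Here $A_{\tau,j}$ is the next value of $j$ in situation $\tau$: a constant $0$ or $1$, a stack value, a push or pop expression, or some $z_i$. As $A_{\tau,j}\le3$, the result is $A_{\tau,j}$ if $b_\tau=1$, and $0$ otherwise.
\end{itemize}
Cell $j$ of layer 0 sums these results over $\tau$. Start with the initial configuration in layer 0 and zeros in the other layers. A zero layer produces a zero layer, so a single configuration travels around the cycle and advances one step per turn. For halting situations, set every $A_{\tau,j}$ to $0$. Using a constant cell, output $\theta(2\sum b_\tau-1)$, where the sum is over accepting situations for $y_0$ and over all halting situations for $y_1$.
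\end{proof}

\section{Analog, Evolving and Stochastic Recurrent Neural Networks}
\label{sec:models}

Each of the three models adds a parameter $s\in\Sigma^\omega$ to a rational network.
\begin{itemize}[itemsep=0pt]
\item In an \emph{analog} network, the cell $h_0$ has the real bias $\delta(s)$.
\item In an \emph{evolving} network, the cell $h_0$ has bias $s_t$ at time $t$.
\item In a \emph{stochastic} network, an extra input $x_2$ receives independent coin tosses, each equal to $1$ with probability $\delta(s)$. The response time depends only on $|w|$, and the answer must be correct with probability at least $2/3$.
\end{itemize}
The classes of languages decided in polynomial time with parameter $s$ are denoted by $\ANN[s]$, $\ENN[s]$ and $\SNN[s]$. For a set of parameters, we take the union. Thus our $\ANN[s]$ is written $\ANN[\delta_4(s),\Poly]$ in~\cite{CS}.

The \emph{stream} $e\in\Sigma^\omega$ of a network is $s$ in the first two models, and the sequence of tosses in the third.

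\begin{lemma}\label{lem:stream}
Let $M$ be a deterministic polynomial-time machine and $T$ an efficient bound. In each model and for each parameter, some network answers $M(w,e\pre T(|w|))$ on input $w$, at a polynomially bounded time depending only on $|w|$.
\end{lemma}

\begin{proof}
A Boolean signal $a$ is \emph{recorded} by the cell
\[
z^0=0,\qquad z^{t+1}=\sigma\big((z^t+2a^t+1)/4\big),
\]
which satisfies $z^t=\delta(a^{t-1}\cdots a^0)$. Record all the inputs. Give $h_0$ no incoming connections and initial value $0$. In the analog model, $h_0$ then holds $\delta(s)$ from time $1$ on. In the evolving model, it emits $0s$, and we record it too.

Apply Lemma~\ref{lem:stack} to the following machine. It loads the record of $x_1$ until the top bit is $0$, and recovers $w$ by reversing the records of $x_0$ and $x_1$. It waits $T(|w|)+1$ steps. It then obtains $e\pre T(|w|)$ by loading $h_0$ in the analog model, or by loading and reversing the record of $h_0$ or $x_2$ in the other two. Finally, it runs $M$. A polynomial countdown on a spare stack, started once $|w|$ is known, delays the answer to a time depending only on $|w|$.
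\end{proof}

Conversely, a rational network can be simulated exactly in time polynomial in the number of steps and the size of its weights. Indeed, if $d$ is a common denominator of the weights and initial values, then $d^{t+1}\mathbf h^t$ has integer entries between $0$ and $d^{t+1}$. The same holds with a given sequence of binary biases or tosses.

\subsection{Analog and evolving networks}

\begin{proposition}\label{prop:det}
For every $s\in\Sigma^\omega$, we have $\ANN[s]=\ENN[s]=\cP[s,\Poly]$.
\end{proposition}

\begin{proof}
Both network classes contain $\cP[s,\Poly]$ by Lemma~\ref{lem:stream}. Conversely, consider a network that answers within $T=T(n)$ steps, where $T\in\Poly$. If it is evolving, it can be simulated exactly from $s\pre T$.

If it is analog, let the integer $C\ge2$ bound the absolute row sums of $\mathbf W_{\rm res}$ and $\mathbf W_{\rm out}$, and put $m=C(T+1)$. Simulate exactly the hidden cells with the bias $\delta(s\pre m)$ in place of $\delta(s)$. As $\sigma$ is $1$-Lipschitz, \eqref{eq:gap} shows that the largest error in a cell satisfies $\varepsilon_0=0$ and $\varepsilon_{t+1}\le C\varepsilon_t+4^{-m}$. Hence $\varepsilon_t\le C^t4^{-m}$. Up to time $T$, the arguments of $\theta$ are therefore known within $C^{T+1}4^{-m}<1/2$, and comparing them with $1/2$ gives the true outputs.
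\end{proof}

\subsection{Stochastic networks}

\begin{proposition}\label{prop:stoch}
For every $s\in\Sigma^\omega$, we have $\SNN[s]\subseteq\cBPP[s,\Log]$, with equality if $s_0=0$.
\end{proposition}

\begin{proof}
Let $p=\delta(s)$. Given a network running in polynomial time $T$, choose $m\in\Log$ with $4^m\ge12T$. Simulate it with tosses of bias $\delta(s\pre m)$, each generated from $2m$ fair bits. By~\eqref{eq:gap}, this changes the distribution of the $T$ tosses by at most $T4^{-m}\le1/12$ in total variation. The error is at most $5/12$, and a majority vote over a constant number of runs brings it below $1/3$.

Now let $s_0=0$, so that $1/3\le p\le1/2$. Take a machine for a language in $\cBPP[s,\Log]$, with advice $s\pre m$ for some $m\in\Log$, with $R\in\Poly$ random bits, and with error reduced to $1/10$. By Lemma~\ref{lem:stream}, it suffices to produce its advice and its random bits from polynomially many tosses.

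For the advice, let $\hat p$ be the mean of $100\cdot16^m$ tosses. By Chebyshev's inequality, $|\hat p-p|<4^{-m}/6$ except with probability at most $9/100$. In that case, \eqref{eq:gap} gives
\[
\lfloor 4^m\hat p-\tfrac16\rfloor=4^m\delta(s\pre m),
\]
and the base-4 digits of this integer reveal $s\pre m$.

For each random bit, take the parity of $R+1$ fresh tosses. It is even with probability $\frac12+\frac12(1-2p)^{R+1}$, so the $R$ bits are within $\frac R2\,3^{-R-1}<1/10$ of uniform in total variation. The three errors add up to less than $1/3$.
\end{proof}

\section{Hierarchies}
\label{sec:hier}

Fix a universal machine $U$ of the usual kind: each machine $D$ has a program $\pi$ such that $U(\pi x,n)$ simulates $D(x,n)$ with polynomial slowdown. Following~\cite{BGS,CS}, a word $s\in\Sigma^\omega$ belongs to $K^f$ if it has a \emph{description} $\gamma\in\Sigma^\omega$ such that, for large $n$ and all $m\ge f(n)$, the computation $U(\gamma\pre m,n)$ outputs $s\pre n$ in time polynomial in $n$. The set $K^\cF=\bigcup_{f\in\cF}K^f$ is written $\bar K^\cF_{\Poly}$ in~\cite{CS}.

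A set of bounds $\cF$ is \emph{reasonable} if every $f\in\cF$ satisfies:
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item $f(n)\le n$;
\item $f\le f'$ for some efficient $f'\in\cF$;
\item for each $p\in\Poly$, there is $f'\in\cF$ with $f\circ p\le f'$.
\end{enumerate}
We call $\cF$ \emph{nondegenerate} if $0^\omega\in K^\cF$. This holds as soon as some member of $\cF$ reaches the length of a program that prints zeros. It only serves to exclude classes such as $\{0\}$, for which $K^\cF$ may be empty.

\begin{lemma}\label{lem:pad}
Let $f$ be an unbounded efficient bound with $f(n)\le n$, and let $\beta\in\Sigma^\omega$. There is $s\in K^f$ with $s_0=0$ such that, for large $n$, the word $\beta\pre f(n)$ is computable from $s\pre 4n$ in polynomial time.
\end{lemma}

\begin{proof}
We start a new copy of $\beta$ at each power of two. For a constant $c$ fixed below, put $s_0=0$ and, for $k\ge0$ and $0\le j<2^k$,
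\[
s_{2^k+j}=\begin{cases}\beta_j&\text{if } c\le j<f(2^k),\\ 0&\text{otherwise.}\end{cases}
\]
To recover $\beta\pre f(n)$, choose $k$ with $n\le2^k<2n$ and read the block at position $2^k$, which lies inside $s\pre4n$. The first $c$ bits of $\beta$ are stored in the decoder.

In the other direction, $s\pre n$ only involves the bits $\beta_j$ with $c\le j<f(n)$. So one machine $D$, independent of $c$ and $\beta$, prints $s\pre n$ in polynomial time from $n$ and $1^a0\beta_c\beta_{c+1}\cdots$, where $c=2a+1$, without reading any $\beta_j$ with $j\ge f(n)$. Let $\pi$ be its program and take $a=|\pi|$. In the word $\gamma=\pi1^a0\beta_c\beta_{c+1}\cdots$, the bit $\beta_j$ sits at position $j$. Since $f(n)\ge c$ for large $n$, this description shows that $s\in K^f$.
\end{proof}

\begin{theorem}\label{thm:char}
For every nondegenerate reasonable class $\cF$,
\[
\ANN[K^\cF]=\ENN[K^\cF]=\cP/\cF^*,\qquad \SNN[K^\cF]=\cBPP/(\cF\circ\Log)^* .
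\]
The network classes are contained in the advice classes even if $\cF$ is degenerate.
\end{theorem}

\begin{proof}
Let $(\cX,\cC,\cB)$ be one of the triples
\[
(\ANN,\cP,\Poly),\qquad(\ENN,\cP,\Poly),\qquad(\SNN,\cBPP,\Log).
\]
By Propositions~\ref{prop:det} and~\ref{prop:stoch}, $\cX[s]\subseteq\cC[s,\cB]$, with equality if $s_0=0$. Since (R3) gives $\cP/(\cF\circ\Poly)^*=\cP/\cF^*$, all three claims read
\[
\cX[K^\cF]=\cC/(\cF\circ\cB)^* .
\]
By (R2), only efficient $f\in\cF$ need be considered on either side. Fix such an $f$, and let $b\in\cB$.

If $s\in K^f$ has description $\gamma$, then $\cC[s,b]\subseteq\cC[\gamma,f\circ b]$ by~\eqref{eq:transfer}. This proves the inclusion from left to right.

Given $\beta\in\Sigma^\omega$, take $s$ from Lemma~\ref{lem:pad}. Then $\cC[\beta,f\circ b]\subseteq\cC[s,4b]\subseteq\cX[s]$ by~\eqref{eq:transfer}. If $f$ is bounded, the advice can be stored in the machine, and $s=0^\omega$ serves instead. This proves the other inclusion.
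\end{proof}

It remains to separate the advice classes.

\begin{lemma}\label{lem:sep}
Let $g$ be an efficient bound with $g(n)\le n$. Let $\cH$ be a countable set of bounds such that $g-h\to\infty$ for every $h\in\cH$. Then $\cP[\beta,g]\not\subseteq\cBPP/\cH^*$ for almost every $\beta\in\Sigma^\omega$.
\end{lemma}

\begin{proof}
Choose the bits of $\beta$ independently and uniformly. Writing $j(w)$ for the number of ones in $w$, let
\[
L_\beta=\{w: j(w)<g(|w|)\text{ and }\beta_{j(w)}=1\}\in\cP[\beta,g].
\]
For large $n$, the set $L_\beta\cap\Sigma^n$ is uniformly distributed over $2^{g(n)}$ possibilities. Fix a probabilistic machine and $h\in\cH$. Each advice word of length $h(n)$ makes the machine decide at most one subset of $\Sigma^n$. So the probability that some advice of size $h$ makes it decide $L_\beta$ is at most $2^{h(n)-g(n)}$ for all large $n$, and hence is zero. There are only countably many machines and bounds $h$, so almost surely $L_\beta\notin\cBPP/\cH^*$.
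\end{proof}

\begin{corollary}\label{cor:hier}
Let $\cF$ and $\cG$ be reasonable, and suppose that some unbounded $g\in\cG$ satisfies $g-f\to\infty$ for every $f\in\cF$. (This holds if $f\in o(g)$ for every $f\in\cF$.) Then
\[
\cX[K^\cF]\subsetneq\cX[K^\cG]\qquad\text{for each }\cX\in\{\ANN,\ENN,\SNN\}.
\]
\end{corollary}

\begin{proof}
The inclusion holds because $K^\cF\subseteq K^g$. By (R2), we may assume that $g$ is efficient. Take $\cC$ and $\cB$ as in the proof of Theorem~\ref{thm:char}. Let $\ell(n)=n$ if $\cB=\Poly$, and $\ell(n)=\lceil\log_2(n+2)\rceil$ if $\cB=\Log$. Each $b\in\cB$ has the form $p\circ\ell$ with $p\in\Poly$, so (R3) gives
\[
g\circ\ell-f\circ b=(g-f\circ p)\circ\ell\to\infty\qquad(f\in\cF).
\]
Apply Lemma~\ref{lem:sep} to $g\circ\ell$ and the countably many bounds $f\circ b$ with $f\in\cF$ efficient and $b\in\cB$. By (R2), it yields a language in $\cC/(\cG\circ\cB)^*$ and outside $\cC/(\cF\circ\cB)^*$. As $g$ is unbounded, $\cG$ is nondegenerate, and Theorem~\ref{thm:char} places this language in $\cX[K^\cG]\setminus\cX[K^\cF]$.
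\end{proof}

For example, let $\cF_i$ be the set of bounds in $O((\log n)^i)$. Each model then has the infinite hierarchy
\[
\cX[K^{\cF_0}]\subsetneq\cX[K^{\cF_1}]\subsetneq\cX[K^{\cF_2}]\subsetneq\cdots .
\]
By Theorem~\ref{thm:char} and (R1), it lies between $\cP$ and $\mathbf{P/poly}$ for analog and evolving networks, and between $\cBPP$ and $\mathbf{BPP/log^*}$ for stochastic networks. In the stochastic case, we used (R3) only for linear $p$. The classes $O(n^q)$, for rational $0<q<1$, therefore also give a strict hierarchy, which is the second example of~\cite{CS}.

\section{Conclusion}
\label{sec:concl}

Once networks are identified with machines that read a prefix of their parameter, the classification rests on two facts. Short advice can be spread out into a compressible word, and random advice cannot be shortened. The three models differ only in how much of the parameter they can read: polynomially many bits of a weight, or logarithmically many bits of a probability.

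Compared with~\cite{BGS}, the proof needs neither tally oracles, nor a theorem on incompressible sequences, nor closure of the bounds under constant multiples. Compared with~\cite{CS}, it records the stream before computing, which removes the restarts in the evolving case, and it uses parities in place of rejection sampling in the stochastic case. We do not track the polynomial overheads given by the intermediate propositions of~\cite{CS}, as the main result does not depend on them.

Lemma~\ref{lem:sep} takes over the role of the general diagonalization results~\cite[Theorems~16 and~17]{CS}. It provides one language that escapes all the smaller bounds at once, which is what the strict inclusion requires. Its lower bound applies to any countable family of machines, with or without the prefix condition. The same count gives the one-bit separation for non-prefix advice in~\cite[Theorem~16]{CS}: on the first $f(n)+1$ words of length $n$, choose a truth table that the $n$-th machine produces from none of its $2^{f(n)}$ advice words, and supply this table as advice.

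\appendix

\section{The Consistency of Prefix Advice}

Call advice \emph{weakly consistent} if Definition~\ref{def:advice} is only required for $m=f(k)$ with $k\ge|w|$. This choice does not affect Corollary~\ref{cor:hier}, whose statement concerns networks alone.

If $f$ is efficient, the two notions agree, since the machine can cut its advice to length $f(|w|)$. They also agree for any set of bounds closed under doubling, and hence for all the examples above. To see this, follow the $m$-th advice bit by a marker saying whether $m$ is a value of $f$. The machine cuts at the last positive marker, or uses the empty word if there is none.

In general, however, the length of weakly consistent advice carries extra information.

\begin{proposition}
There are a nondegenerate reasonable class $\cF$ and a language $L\notin\ANN[K^\cF]$ that is decidable in polynomial time with weakly consistent advice of size in $\cF$.
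\end{proposition}

\begin{proof}
Let $\lambda(n)=\lfloor\log_2\log_2(n+2)\rfloor$, and let $\cF$ consist of the bounds $f\le\lambda+O(1)$. We choose words $v_0,v_1,\dots$, with $v_0$ empty and $v_{i+1}\in v_i\Sigma^*01^{|v_i|}$. The final run of ones lets each word determine its predecessors. Let $v(n)$ be the longest $v_i$ of length at most $\lambda(n)$. At each length $n\ge1$, let $L$ contain only the word $v(n)10\cdots0$. Any $v(k)$ with $k\ge n$ reveals $v(n)$, so these words form weakly consistent advice for $L$.

By Theorem~\ref{thm:char}, it suffices to ensure that $L\notin\cP/\cF^*$. At stage $i$, consider the $i$-th pair $(M,c)$ of a machine and a natural number. Each candidate $v$ for $v_{i+1}$ fixes $L$ at all lengths $n$ with $\lambda(n)\le|v|$. Suppose that every candidate has a word $u_v$ of length $|v|+c$ such that $M$, with advice $u_v\pre(\lambda(n)+c)$, is correct at all these lengths. Distinct candidates $v,v'$ with $|v|\le|v'|$ prescribe different languages when $\lambda(n)=|v|$, so $u_v$ is not a prefix of $u_{v'}$. Kraft's inequality gives $\sum_v2^{-|v|-c}\le1$. But every possible length of $v$ contributes the same positive amount, so the sum diverges. Hence some candidate has no such word. Choosing it as $v_{i+1}$ defeats $M$ with every advice sequence of size $\lambda+c$.
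\end{proof}

\end{document}
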